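# Sharp Asymptotics for the Secure Degree of Freedom of Cooperative Jamming at Two Families of Rational Channel Gains

Claude

*Autonomous unpublished manuscript*

### Abstract

He and Yener showed that the real Gaussian wiretap channel with a cooperative jammer has a positive secure degree of freedom whenever it is fully connected and not degraded. The value was later found to be $1/2$ for almost every cross ratio $r$ of the channel gains, a result that does not cover rational $r$. In this work, we find the loss from $1/2$ at $r=p/q$, in lowest terms, including its leading constant, in two regimes. If $q\to\infty$ and $0<|p|\le q^{2-\varepsilon}$ for a fixed $\varepsilon>0$, the loss is asymptotic to $1/(4q\ln q)$. If $q$ is fixed and $|p|\to\infty$, it is asymptotic to $q/(4|p|\ln|p|)$. Achievability uses layered lattice codes with Gaussian shaping. The converse holds for all codes. It rests on an entropy power inequality for discrete signals, in which dimension is measured by the effect of dilations on entropy.

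## I. Introduction

Information theoretic secrecy originates with Shannon [1]. Wyner [2] and Csiszár and Körner [3] showed that a noisy channel can take the place of a secret key. In a Gaussian channel, a second transmitter can raise the secrecy rate by jamming the eavesdropper [4]. With Gaussian codebooks, however, the rate in a fully connected channel stays bounded as the power grows [5].

He and Yener [6] removed this ceiling with structured codes. Their main theorem states that the secure degree of freedom is positive for every fully connected channel that is not degraded. They also achieved $1/2$ when the cross ratio $r$ of the four gains is an algebraic irrational. Xie and Ulukus [7] proved that $1/2$ is an upper bound, and attained it for almost every $r$ using real interference alignment [8].

These results do not give the value at rational $r$. For example, the scheme of [6] for $r=K$ or $r=1/K$, with $K$ a large integer, falls short of $1/2$ by an amount of order $1/\ln K$. For interference channels without secrecy, rational gains are known to cost degrees of freedom [9], [10], and the size of the cost is tied to difficult questions in additive combinatorics [11]. In a related entropy problem, the deficit is of order $1/\ln K$ [12]. It is therefore natural to ask how much secrecy is lost at a rational gain.

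*The first contribution of this work is the exact first order asymptotics of this loss at $r=p/q$, when $q\to\infty$ with $0<|p|\le q^{2-\varepsilon}$, and when $|p|\to\infty$ with $q$ fixed.*

In both regimes the loss is $(1+o(1))/(4K\ln K)$, with $K=q$ in the first and $K=|p|/q$ in the second. The first regime contains every sequence of distinct nonzero rationals in a bounded interval. The second contains the integers and the half-integers.

*The second contribution is a tool that recovers sharp Gaussian constants from discrete entropies.*

The usual entropy power inequality is of little help here. It concerns $O(1)$ nats per channel use, whereas the loss is proportional to the logarithm of the power. We show that a nearly optimal code behaves like a lattice distribution whose dimension per channel use is proportional to that logarithm. We then prove an entropy power inequality that detects this dimension.

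Section II presents the tool. Section III gives the model and the main result. Sections IV and V derive the lower and upper bounds, and Section VI concludes. The longer proofs are in the Appendices. Entropies are in nats.

## II. Results on the Entropy of Sums

A *signal* is a random vector with rational coordinates and finite entropy, together with some side information. Its entropy $H(A)$ is always conditioned on the side information. Unless stated otherwise, the terms of a sum are independent copies, each with its own side information. Thus $A+A$ differs from the dilate $2A$. We write $A^{(k)}$ for the sum of $k$ copies. The *leakage* of $A$ through the mask $B$ is

$$L(A,B)=H(A+B)-H(B)=I(A;A+B). \tag{1}$$

Let $[A|B]$ denote $A$ with its side information enlarged by $A+B$ and by the side information of $B$. Given this information, $A$ is a translate of $-B$. Hence

$$H([A|B])=H(A)-L(A,B),\qquad L(t[A|B],N)\le\min\{L(tA,N),L(-tB,N)\}. \tag{2}$$

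The next lemma collects standard facts of entropic sumset calculus [13]–[15]. Part (c) is the data processing argument that Zamir [16] used for Fisher information.

*Lemma 1:* Let $s,t$ be rational, with $t\ne0$ in (a) and (d).

(a) $L(tA,tB)=L(A,B)$, and $L(A,B+B')\le L(A,B)\le L(A+A',B)\le L(A,B)+L(A',B)$. More side information on the mask cannot decrease the leakage.

(b) $L(\pm A,N)\le L(A,B)+L(B,N)$.

(c) $L((s+t)A,B+B')\le L(sA,B)+L(tA,B')$. In particular, $L(kA,B^{(k)})\le kL(A,B)$.

(d) $H(\sum_{0\le i<k}t^iA)$ is concave in $k\ge0$. In particular, $L(A,A^{(k)})\le H(A^{(k)})/k$.

*Proof:* Part (a) follows from data processing and the chain rule, and it implies (b) with the plus sign. For the minus sign, using one copy of $B$,

$$H(N-A)+H(B)\le H(N+B,A+B)\le H(N+B)+H(A+B).$$

For (c), take one copy of $A$. The observations $sA+B$ and $tA+B'$ are independent given $A$, and they determine their sum. For (d), the increment from $k$ to $k+1$ is $L(A,\sum_{1\le i\le k}t^iA)$, which is nonincreasing by (a). ∎

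Call $S$ *symmetric* if $H(S+N)=H(-S+N)$ for every signal $N$. Sums and dilates of symmetric signals are symmetric. Exchanging the two copies shows that $A-A$ and $[A|A]$ are always symmetric.

*Definition 1:* A sequence of quadruples $(A,B,S,D)$, consisting of three signals and a real $D>0$, is *admissible* if $S$ is symmetric and

$$L(S,B)=o(D), \tag{3}$$

$$L(S,tN)\ge D\ln t-o(D) \tag{4}$$

for every fixed integer $t\ge1$ and every fixed integer combination $N$ of independent copies of $A$, $B$ and $S$.

The model case is a signal $S$ on $\mathbf Z^D$ that is much narrower than $B$, but still covers the $t^D$ residues modulo $t$ evenly. The definition itself does not require a lattice.

*Theorem 1:* There are absolute constants $c_\mu$, with $c_\mu\to1/2$ as $\mu\to\infty$, such that for every admissible sequence and every fixed $m=2^\mu$,

$$mL(A,B)+H(B)-H(A)\ge D\left(\tfrac12\ln m+c_\mu-o(1)\right). \tag{5}$$

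*Proof:* See Appendix A. ∎

*Remark 1:* For differential entropies on $\mathbf R^D$, (5) follows from the entropy power inequality, and Gaussian vectors show that the limit $1/2$ is best possible. Our proof uses the doubling argument of Geng and Nair [17], in the form with sums and conditioning used in [18]. It also uses the fact that subadditivity bounds the entropy of a sum of symmetric variables from below, as in Hao and Jog [19]. □

## III. The Gaussian Wiretap Channel with a Cooperative Jammer

### A. System Model and Metric

We use the scaled model of [6, (16)]. After a possible change of the sign of $X_2$, it reads

$$Y_1=X_1+rX_2+\sqrt b\,Z_1,\qquad Y_2=X_1+X_2+Z_2. \tag{6}$$

Here $Z_1,Z_2$ are standard Gaussian, $b>0$, and $r\ne0$ is $\pm\sqrt{ab}$ in the notation of [6]. The transmitter maps a uniform message $W$ to $X_1^n$ and may randomize. The jammer sends any $X_2^n$ independent of $(W,X_1^n)$. Each has average power at most $P$.

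A rate $R_e$ is achievable if $W$ can be decoded from $Y_1^n$ with vanishing error probability and $I(W;Y_2^n)/n\to0$. Let $C_s(P)$ be the supremum of these rates. The secure degree of freedom is

$$d(r)=\limsup_{P\to\infty}\frac{C_s(P)}{\frac12\ln P}. \tag{7}$$

All our bounds on $d(r)$ are uniform in $b$, which we omit from the notation.

### B. Main Result

Throughout, $r=p/q$ with $p\neq0$, $q\ge1$ and $\gcd(p,q)=1$.

*Theorem 2:*

1) Fix $\varepsilon>0$. As $q\to\infty$, uniformly over $|p|\le q^{2-\varepsilon}$,

$$d(p/q)=\frac12-\frac{1+o(1)}{4q\ln q}. \tag{8}$$

2) Fix $q$. As $|p|\to\infty$,

$$d(p/q)=\frac12-\frac{(1+o(1))\,q}{4|p|\ln|p|}. \tag{9}$$

We call these Case 1 and Case 2. The lower bounds are Corollary 1 below, and the upper bounds are proved in Section V.

*Remark 2:* The exponent $2$ in Case 1 cannot be increased. At $p=q^2-1$, the bound (10) below gives a loss of at most $(1+o(1))/(8q\ln q)$. We do not determine the asymptotics when $q\to\infty$ and $|p|\ge q^{2-o(1)}$, nor the exact value at an individual rational. □

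## IV. Achievable Secure Degree of Freedom with Gaussian Shaped Lattice Codes

*Theorem 3:* For every $r=p/q$,

$$d(r)\ge\frac{\ln|p|}{\ln\big(|p|(|p|+q)\big)}. \tag{10}$$

If $\rho^2$ is an integer coprime to $p$, $1<\rho\le q-1$ and $|p|\le q\rho$, then also

$$d(r)\ge\frac{\ln\rho}{\ln(q\rho)}. \tag{11}$$

*Proof:* See Appendix B. ∎

*Remark 3:* The code is layered, as in [6]. In each layer the message is a coset, and the transmitter sends a lattice Gaussian point of that coset [20], with the Gaussian dither of [21]. The transmitter's own randomness is aligned with the jamming signal at the intended receiver, an idea used in [7]. At $r=2$ and $r=3/2$, (10) exceeds $0.386$ and $0.405$, compared with $1/4$ and $1/6$ in [6]. □

*Corollary 1:* The lower bounds in (8) and (9) hold.

*Proof:* The loss in (10) is $\ln(1+q/|p|)/(2\ln(|p|(|p|+q)))$, which settles Case 2.

In Case 1, let $p$ have $\omega$ distinct prime factors. By inclusion and exclusion, any $4^\omega+1$ consecutive integers include at least $(4^\omega+1)2^{-\omega}-2^\omega>0$ that are coprime to $p$. The divisor bound gives $4^\omega\le q^{o(1)}$. Hence (11) applies with $\rho=q-1-o(1)$. Its loss is $\ln(q/\rho)/(2\ln(q\rho))\sim1/(4q\ln q)$. ∎

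## V. Upper Bound on the Secure Degree of Freedom

### A. Reduction to Discrete Signals

The first lemma follows the two steps of the converse in [7], but keeps the terms that are discarded there.

*Lemma 2:* Let $R_e$ be achievable at power $P\ge1$. For large $n$ there are signals $U,J$ such that $rU$ and $J$ take values in $\mathbf Z^n$ and have second moments at most $5nP$. With

$$X=rU+J,\quad h=H(J),\quad \alpha=L(J,X),\quad \beta=L(U,J),\quad \delta=2h-H(J+rJ), \tag{12}$$

they satisfy, for a constant $c$ depending only on $r$ and $b$,

$$h\ge n(R_e-c),\qquad \max\{\alpha+\beta,\delta\}\le n\left(\tfrac12\ln P-2R_e+c\right). \tag{13}$$

*Proof:* See Appendix C. ∎

Put $K=q$ in Case 1 and $K=|p|/q$ in Case 2. Suppose that the upper bound in Theorem 2 fails. Then for some $\kappa\in(0,1)$ there is a sequence of channels with $K\to\infty$ and $d(r)>\frac12-\kappa/(4K\ln K)$. *The rest of this section, and Appendices D–F, work along this sequence.*

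For each channel, choose $P$ with $\ln P\ge K^2\max\{1,c\}$ at which the rate $\left(\frac12-\frac{\kappa}{4K\ln K}\right)\frac12\ln P$ is achievable. Lemma 2 gives $h\ge(\frac14-o(1))n\ln P$ and

$$\max\{\alpha+\beta,\delta\}\le(\kappa+o(1))\frac DK,\qquad\text{where } D=\frac{h}{\ln K}. \tag{14}$$

Every signal $N$ in $\mathbf Q^n$ used below is, apart from its side information, a combination of $K^{O(1)}$ copies of $U$ and $J$. The coefficients have numerators and a common denominator of size $K^{O(1)}$. Lemmas 3–7 refer only to such signals. Minkowski's inequality and the Gaussian bound on the entropy of an integer vector give, for large $K$,

$$H(N)\le\tfrac n2\ln P+O(n\ln K)\le3h. \tag{15}$$

### B. Masking

Write $x\lesssim y$ if $x\le y+hK^{-c'}$ for some fixed $c'>0$ and all large $K$. Write $x\approx y$ if this holds in both directions. We use three relations:

- $A\prec N$ means $L(A,N)\approx0$.
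- $A\prec_sN$, for a fixed $s\ge0$, means $tA\prec N$ uniformly over the integers $|t|\le K^s$.
- $A\prec_{s-}N$ means $A\prec_{s'}N$ for all $0\le s'<s$.

An estimate that holds for every sequence of choices of a parameter holds uniformly, since the worst choice may be made for each $K$.

*Lemma 3:*

(a) The relation $\prec$ is transitive. If $tA\prec N$, then $-tA\prec N$, and $H((t'+t)A+N)\lesssim H(t'A+N)$ for every rational $t'$. In particular, $tA\prec N$ and $t'A\prec N$ imply $(t'\pm t)A\prec N$.

(b) If $L(A,N)=O(hK^{-2s})$, then $A\prec_{s-}N$.

(c) If $A\prec_sB\prec_{s'}N$, then $A\prec_{s+s'}N$.

*Proof:* (a) Transitivity is Lemma 1(b). Let $B=(tA)^{(k)}$, with $k$ a small power of $K$. Then $tA\prec B$ by Lemma 1(d) and (15), and $B\prec N$ by Lemma 1(a). Lemma 1(b) gives $-tA\prec N$, and Lemma 1(c) gives

$$H((t'+t)A+N+B)\le H(t'A+N)+L(B,N)+L(tA,B).$$

(b) Let $t>0$ and $k=\lceil K^s\rceil$. By Lemma 1,

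$$L(\pm tA,N)\le L(tA,A^{(tk)})+L(A^{(tk)},N)\le 3ht/k+tkL(A,N)=O(thK^{-s}).$$

(c) Write $t=t_1w+t_2$, with $w=\lfloor K^{s'}\rfloor$, $t_1=O(K^s)$ and $0\le t_2<w$. Then $t_1wA\prec wB\prec N$ and $t_2A\prec t_2B\prec N$. Now apply (a). ∎

For $0\le s<1/2$, let $U_s$ and $J_s$ be the sums of $\lceil K^{2s}\rceil$ copies of $U$ and of $J$. Put $X_s=rU_s+J$.

*Lemma 4:*

(a) $U_s\prec_{(1/2-s)-}J$, $\ J_s\prec_{(1/2-s)-}X$, $\ J\prec_{s-}J_s$, $\ X\prec_{s-}X_s$, and $J\prec_{(1/2+s)-}X_s$.

(b) If $N\prec J$, then $H(rN+J)\approx H(N)+h$. If also $rN\prec J$, then $H(N)\approx0$.

(c) If $N\prec J$ and $rN\prec X_s$, then $N\prec U_s$.

*Proof:* Part (a) follows from (14), (15) and Lemmas 1 and 3. For (b), Lemma 1(b) gives

$$h\ge L(J,rN)\ge L(J,rJ)-L(N,J)=h-\delta-L(N,J)\approx h.$$

If $rN\prec J$, then $H(rN+J)\approx h$ as well. For (c), apply (b) to $N+U_s$:

$$H(N+U_s)+h\approx H(rN+X_s)\approx H(X_s)\le H(U_s)+h.\qquad∎$$

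### C. The Dimension of a Nearly Optimal Code

The next two lemmas use the restrictions on $p$ and $q$. Both are proved in Appendix D.

*Lemma 5:* In Case 1, if $N\prec J$, then $H(qN+J)\approx H(N)+h$.

*Lemma 6:* In both cases:

(a) If $J\prec_1M$, then $H(M)\gtrsim2h$.

(b) If $N\prec J$ and $N\prec_1M$, then $H(M)\gtrsim2H(N)$.

They imply that $X$ grows like a $D$-dimensional lattice distribution, under dilation as well as under summation.

*Lemma 7:* Let $0<s<1/2$.

(a) If $X\prec_{s-}M$, then $H(M)\ge(\frac32+s-o(1))h$.

(b) If $k\le\lceil K^{2s}\rceil$, then $H(X^{(k)})\le(\frac32+s+o(1))h$.

*Proof:* See Appendix E. ∎

From these estimates we construct signals to which Theorem 1 applies.

*Lemma 8:* For every fixed integer $m\ge2$, there are integers $\ell\ge1$ and signals $A,B,C,S$ in $\mathbf Q^{n\ell}$ such that $(A,B,S,\ell D)$ and $(B,C,S,\ell D)$ are admissible, and

$$m\,[L(A,B)+L(B,C)]\le\ell K(\alpha+\beta)+o(\ell D), \tag{16}$$

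$$H(C)-H(A)\le\ell D\ln m+o(\ell D). \tag{17}$$

*Proof:* See Appendix F. ∎

### D. Proof of Theorem 2

Choose $m=2^\mu\ge2$ with $2c_\mu>\kappa$. Apply Theorem 1 to both sequences of Lemma 8 and add the results:

$$m\,[L(A,B)+L(B,C)]+H(C)-H(A)\ge\ell D\,(\ln m+2c_\mu-o(1)).$$

By (16) and (17), $K(\alpha+\beta)\ge(2c_\mu-o(1))D$. This contradicts (14) and proves the upper bounds. Corollary 1 completes the proof. ∎

## VI. Conclusion

We determined the loss in secure degree of freedom at the cross ratio $p/q$ to first order, for $q\to\infty$ with $0<|p|\le q^{2-\varepsilon}$ and for $|p|\to\infty$ with $q$ fixed. In these regimes, layered lattice codes with Gaussian shaping attain the best possible leading constant. The other relative sizes of $p$ and $q$ are not settled here, nor is the question of whether (10) is exact at large integer gains.

## Appendix A: Proof of Theorem 1

Put

$$\Delta_\mu(A,B)=2^\mu L(A,B)+H(B)-H(A)-\tfrac12\mu D\ln2.$$

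Let $e_\mu$ be the infimum of $\liminf\Delta_\mu/D$ over all admissible sequences. Since $L(A,B)+H(B)\ge H(A)$, we have $e_\mu>-\infty$. We show that $e_\mu$ is nondecreasing, with limit at least $1/2$. The theorem then holds with $c_\mu=\min\{e_\mu,1/2\}$.

For any signal $N$ we have

$$L(N,[B|B])=I(N;N+B,B'-N)\le L(N,B)+L(-N,B). \tag{18}$$

In the middle term, $N$ is a single copy and $B,B'$ are two copies of $B$.

Every pair used below is built from $A,B,S$ by a fixed number of sums, integer dilations and operations $N\mapsto[N|N]$. It inherits (4) by Lemma 1(a), and (3) by Lemma 1(a) or (18). So all these pairs are admissible, with the same $S$ and $D$.

*Step 1: Symmetric signals suffice.* Take copies $A,A',B,B'$. The chain rule gives

$$2H(A+B)\ge H(A+A'+B+B')+H(A+B\mid A+A',B+B').$$

Also $2H(A)=H(A^{(2)})+H([A|A])$, and likewise for $B$. Therefore

$$2\Delta_\mu(A,B)\ge\Delta_\mu(A^{(2)},B^{(2)})+\Delta_\mu([A|A],[B|B]).$$

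The last pair is symmetric. If $e'_\mu\ge e_\mu$ is the infimum over symmetric pairs, then $2e_\mu\ge e_\mu+e'_\mu$, so $e'_\mu=e_\mu$. From now on $A$ and $B$ are symmetric, and we write $L=L(A,B)$.

*Step 2: A lower bound for sums.* Let $\mathbf H$ be a Hadamard matrix of order $k$. Let $N_1,\dots,N_k$ be independent, each a fixed integer combination of copies of $A,B,S$. We claim that

$$H(N_1+\dots+N_k+S)\ge\frac1k\sum_iH(N_i)+\frac D2\ln k-o(D). \tag{19}$$

By the Hermite normal form, $\mathbf H=\mathbf T\mathbf U$, with $\mathbf U$ unimodular and $\mathbf T$ lower triangular. The diagonal entries $t_i$ of $\mathbf T$ are positive integers with product $k^{k/2}$. Put $\mathbf N=(N_i)$ and $\mathbf N'=\mathbf U\mathbf N$. For each $i$, symmetry shows that the left side of (19) equals

$$H((\mathbf H\mathbf N)_i+S)\ge H(t_iN'_i+S\mid N'_1,\dots,N'_{i-1})\ge H(N'_i\mid N'_1,\dots,N'_{i-1})+L(S,t_iN'_i).$$

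Averaging over $i$ and using (4) proves (19).

*Step 3: An upper bound for sums.* Let $\gamma=H(B^{(2)})-H(B)-\frac D2\ln2$. By (4), $H(2A+S)\ge H(A)+D\ln2-o(D)$. By Lemma 1(c) and (3), $L(2A+S,B^{(2)})\le2L+o(D)$. By (18), $L(A,[B|B])\le2L$. Hence

$$\begin{aligned}\Delta_{\mu-1}(2A+S,B^{(2)})&\le\Delta_\mu(A,B)+\gamma+o(D),\\ \Delta_{\mu-1}(A,[B|B])&\le\Delta_\mu(A,B)-\gamma.\end{aligned} \tag{20}$$

Adding the two lines shows that $e_\mu\ge e_{\mu-1}$. We may assume that $\lim e_\mu$ is finite.

Fix $k=2^j$ with $2\le2j\le\mu$. Put $x=\Delta_\mu(A,B)-e_{\mu-j}D$, so that $x\ge-o(D)$. The second line of (20) gives $\gamma\le x+o(D)$. The first line then gives

$$\Delta_{\mu-1}(2A+S,B^{(2)})-e_{\mu-j}D\le2x+o(D).$$

This pair is again symmetric. Applying the argument $j$ times and summing the values of $\gamma$ yields

$$H(B^{(k)})\le H(B)+\tfrac D2\ln k+kx+o(D). \tag{21}$$

Moreover, $\Delta_{\mu-1}(A,B)=\Delta_\mu(A,B)-2^{\mu-1}L+\frac D2\ln2$. Hence $2^\mu L\le D\ln2+2x+o(D)$.

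*Step 4: Comparing the bounds.* Fix $\eta>0$. Since $\log_212$ is irrational, we can choose $k=2^j$ and a power $k'$ of $12$ with $k<k'\le(1+\eta)k$. A Kronecker power of the Hadamard matrix of order $12$ is a Hadamard matrix of order $k'$.

Start from $kA+S$, and apply the map $N\mapsto N+N+S$ a total of $\mu-2j$ times. Call the result $\hat A$. By (3), (4), Lemma 1, and (19) with order $2$,

$$H(\hat A)\ge H(A)+\tfrac12\mu D\ln2-o(D),\qquad L(\hat A,B^{(k)})\le2^\mu L/k+o(D).$$

Apply (19) to $k$ copies of $B$ and $k'-k$ copies of $\hat A$. With $w=1-k/k'$,

$$H(B^{(k)})+w\frac{k'}k2^\mu L\ge H(B)+w\big(H(\hat A)-H(B)\big)+\frac D2\ln k'-o(D).$$

Insert (21) and divide by $w$. Since $\ln(k'/k)\ge w\ge1/k'$, we obtain

$$\Delta_\mu(A,B)+\eta2^\mu L+kk'x\ge D/2-o(D).$$

Taking sequences for which $\Delta_\mu/D$ converges to a value arbitrarily close to $e_\mu$ gives

$$e_\mu+\eta\ln2+(2\eta+kk')(e_\mu-e_{\mu-j})\ge1/2.$$

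Let $\mu\to\infty$, and then $\eta\to0$. ∎

## Appendix B: Proof of Theorem 3

We use two known results.

- For a memoryless wiretap channel and a finite-valued $V$ with $V\to X_1\to(Y_1,Y_2)$, the rate $I(V;Y_1)-I(V;Y_2)$ is achievable, at the average power of $X_1$ [3].
- There are lattices $\Lambda\subset\mathbf R^n$ of covolume $(2\pi e)^{n/2}$ such that, for each fixed $\sigma<1$, a vector with law $\mathcal N(0,\sigma^2\mathbf I)$ lies in the Voronoi cell with probability tending to one [22], [23].

We take $\Lambda$ to be a product of four copies of such a lattice, which preserves the second property.

### A. The Common Scheme

Let $\mathbf R$ be $\rho$ times an orthogonal map, with $\mathbf R\Lambda\subset\Lambda$. For $i=1,\dots,M$, let $G_i\sim\mathcal N(0,\sigma_1^2\mathbf I)$ and $G'_i\sim\mathcal N(0,\sigma_2^2\mathbf I)$ be independent. The variances satisfy $\sigma_1^{-2}+\sigma_2^{-2}=\sigma^{-2}$, where $\sigma<\rho$. Send

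$$X_1^n=\gamma\sum_{i=1}^Mw_iG_i,\qquad X_2^n=\gamma\sum_{i=1}^Mw_iG'_i,\qquad\gamma=2q\sqrt b. \tag{22}$$

The $w_i$ are linear maps of norm at most $\theta^M$, with $w_i\Lambda\subset\Lambda$. Let $Q$ list the residues of all $G_i,G'_i$ modulo $\Lambda$, and let $V=(G_i\bmod\mathbf R\Lambda)_i$. Given $Q$, the inputs are independent and $V$ takes at most $\rho^{nM}$ values.

The residue of $q(X_1^n+rX_2^n)/\gamma$ modulo $\Lambda$ is determined by $Q$. The noise in $qY_1^n/\gamma$ has variance $1/4$. So, given $Q$, the receiver finds $X_1^n+rX_2^n$ with probability tending to one as $n\to\infty$. Parts B and C show that it then finds $V$. By Fano's inequality, $H(V|Y_1^n,Q)=o(n)$.

Give the eavesdropper every sum $G_i+G'_i$. Each $G_i$ is a multiple of $G_i+G_i'$ plus an independent vector $\Xi\sim\mathcal N(0,\sigma^2\mathbf I)$. Hence

$$H(V|Y_2^n,Q)\ge M\,H(\Xi\bmod\mathbf R\Lambda\mid\Xi\bmod\Lambda).$$

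Let $\mathcal E$ be the event that $\Xi$ lies in the Voronoi cell of $\mathbf R\Lambda$ and $\|\Xi\|^2\ge(1-\eta)n\sigma^2$. Then $\Pr(\mathcal E)\to1$. Writing $\mathsf h$ for differential entropy, the entropy on the right is at least

$$\Pr(\mathcal E)\big[\mathsf h(\Xi|\mathcal E)-\mathsf h(\Xi\bmod\Lambda|\mathcal E)\big]\ge n(\ln\sigma-\eta/2)-o(n).$$

Here we bounded the density of $\Xi$ on $\mathcal E$ by its maximum, and the second term by the logarithm of the covolume. The constant $\eta>0$ is arbitrary.

Now fix a value of $Q$ as part of the code, and let the jammer send independent blocks. No common randomness is then needed. The rate $[I(V;Y_1^n)-I(V;Y_2^n)]/n$ is at most $M\ln\rho$ for every value of $Q$. Its mean over $Q$ is at least $M\ln\sigma-o(1)$.

By Markov's inequality, some value has rate at least $M\ln\rho-3M\ln(\rho/\sigma)-o(1)$, with both powers at most four times their means. Letting $\sigma\uparrow\rho$ gives $C_s(P)\ge M\ln\rho$ for some $P=O(M\theta^{2M})$. Therefore $d(r)\ge\ln\rho/\ln\theta$.

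### B. Proof of (10)

Take $\mathbf R=p\mathbf I$, $\rho=|p|$, $\theta=|p|(|p|+q)$ and $w_i=\theta^{i-1}$. Let $\sigma_1^2=\sigma^2(|p|+q)/q$ and $\sigma_2^2=\sigma^2(|p|+q)/|p|$. The receiver knows

$$\sum_i\theta^{i-1}\Omega_i,\qquad\Omega_i=qG_i+pG'_i.$$

Each $\Omega_i$ has standard deviation $\sigma(|p|+q)<\theta$ per coordinate.

The terms with $i\ge2$ are known modulo $\theta\Lambda$ from $Q$. So the receiver knows $\Omega_1$ modulo $\theta\Lambda$, and recovers $\Omega_1$ with probability tending to one. It subtracts $\Omega_1$, divides by $\theta$ and repeats. Finally, $\Omega_i$ and $Q$ determine $G_i\bmod p\Lambda$, because $\gcd(p,q)=1$.

### C. Proof of (11)

Write $\rho^2$ as a sum of four squares. Multiplication by the corresponding quaternion is a $4\times4$ integer matrix $\mathbf R$ with $\mathbf R\mathbf R^T=\rho^2\mathbf I$. Let it act on the four factors of $\Lambda$. Take

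$$\theta=q\rho,\qquad w_i=p^{M-i}(q\mathbf R)^i,\qquad\sigma_1^2=\sigma^2(1+\rho),\qquad\sigma_2^2=\sigma^2(1+\rho)/\rho.$$

Since $rw_{i+1}=w_i\mathbf R$, the receiver knows

$$\sum_{i=0}^Mw_i\Omega_i,\qquad\Omega_i=G_i+\mathbf RG'_{i+1},$$

where $G_0=G'_{M+1}=0$. Each $\Omega_i$ is white Gaussian, with standard deviation at most $\sigma(1+\rho)<q\rho$.

The terms with $i\ge1$ are known modulo $q\mathbf R\Lambda$ from $Q$. The group $\Lambda/q\mathbf R\Lambda$ is annihilated by $q\rho^2$, so multiplication by $p$ is invertible on it. The receiver therefore knows $\Omega_0$ modulo $q\mathbf R\Lambda$, and recovers $\Omega_0$ with probability tending to one. It subtracts $w_0\Omega_0$, applies $(q\mathbf R)^{-1}$ and repeats. Finally, $\Omega_i$ and $Q$ determine $G_i\bmod\mathbf R\Lambda$. ∎

## Appendix C: Proof of Lemma 2

In this appendix all conditioning is explicit, and a repeated letter denotes the same variable. The $O(n)$ terms depend only on $r$ and $b$, once $n$ is large.

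Let $T=\lfloor X_1^n\rfloor$ and $J=\lfloor X_2^n\rfloor$, and let $J'$ be an independent copy of $J$. Let $U$ be $T/r$ with side information $W$.

The difference $Y_1^n-(T+rJ)$ is the channel noise plus a vector with bounded coordinates. Hence $I(W;Y_1^n|T+rJ)=O(n)$. The integer vector $T+J-\lfloor Y_2^n\rfloor$ has second moment $O(n)$, so $H(T+J|Y_2^n)=O(n)$. Reliability and secrecy now give

$$H(W|T+rJ)=O(n),\qquad I(W;T+J)=O(n). \tag{23}$$

We have $H(T+rJ)\le\frac n2\ln P+O(n)$ and $H(T+rJ|W)=h+\beta$. Thus

$$nR_e\le\tfrac n2\ln P-h-\beta+O(n). \tag{24}$$

By (23) and Lemma 1(a),

$$\alpha=H(T+J+J'|W)-H(T+J|W)\le H(T+J)-H(T)+O(n).$$

Since $H(W|T,J)=O(n)$, it follows that

$$nR_e\le H(T|T+J)+O(n)=h-[H(T+J)-H(T)]+O(n)\le h-\alpha+O(n). \tag{25}$$

Finally, put $\Sigma=T+J'+rJ$. Then $I(W;\Sigma)\le I(W;T+J')=O(n)$, and so

$$nR_e\le I(W;\Sigma,J')+O(n)\le I(J';W,T,\Sigma)+O(n)=h-\delta+O(n). \tag{26}$$

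Inequality (25) gives the bound on $h$. Adding (24) to (25) and to (26) gives the rest of (13). ∎

## Appendix D: Proofs of Lemmas 5 and 6

In Case 1, fix $\lambda\in[1,2)$ with $|p|\le K^\lambda$, and recall that $K=q$.

### A. Proof of Lemma 5

By Lemma 3(b), $N\prec_cJ$ for some $c>0$. Choose $s<1/2$ close to $1/2$, and then $\eta>0$ small. Since $\lambda<2$, Lemmas 3(c) and 4(a) give

$$N\prec_1X_s,\qquad J\prec_{\lambda-1}X_s,\qquad J_\eta\prec_{\lambda-1}X_s. \tag{27}$$

Put $N'=[N|J_\eta/q]$. By (2), $N'\prec_1X_s$ and $qN'\prec_{\lambda-1}X_s$. Dividing $p$ by $q$ with remainder shows that $pN'\prec X_s$.

*Step 1: $L(qN',U_s)\approx H(N')$.* Let $E=[N'|U_s/q]$. By (2), we must show that $H(E)\approx0$. Also by (2), $E\prec_1X_s$ and $qE\prec_0J$.

Suppose that $qE\prec_aJ$. For $|t|\le K^a$, write $tp=iq+j$, with $0\le j<q$ and $i=O(K^{a+\lambda-1})$. Then $iqE\prec X_s$ by (27), and $jE\prec X_s$. Therefore

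$$r(tqE)=tpE\prec X_s.$$

Since $tqE\prec J$, Lemma 4(c) gives $tqE\prec U_s$. Thus $qE\prec_aU_s$, and hence $qE\prec_{(a+1/2-s)-}J$.

After a fixed number of repetitions we reach $qE\prec_2J$. Then $q^2E\prec J$ and $r(q^2E)=pqE\prec J$. Lemma 4(b) gives $H(E)\approx0$.

*Step 2: $L(J,qN')\approx h$.* Put $M=qN'+U_s$. By Step 1 and $pN'\prec X_s$,

$$L(J,rM+rJ)\le L(J,rM)=H(X_s+pN')-H(M)\lesssim h-H(N').$$

Since $U_s\prec J$, we also have

$$L(J,rM+rJ)\ge2h-\delta-H(M+J)\approx2h-H(qN'+J).$$

Together these give $H(qN'+J)\gtrsim H(N')+h$.

*Step 3: Removing the conditioning.* With one copy of each variable,

$$L(J,qN')=I(J;J+qN,\;qN+J_\eta)=I(J;J+qN,\;J-J_\eta)\le L(J,qN)+L(-J,J_\eta).$$

The last term is $\approx0$. Hence $L(J,qN)\approx h$, as required. ∎

### B. Proof of Lemma 6

For (b), let $t=q$ in Case 1 and $t=r$ in Case 2. Lemma 5 or Lemma 4(b), respectively, gives

$$L(tN,N)\ge L(tN,J)-L(N,J)\approx H(N).$$

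In Case 1, $qN+N\prec M$. In Case 2, $pN+qN\prec M$, because $p=O(K)$. Each of these sums has entropy $\approx2H(N)$, which proves (b).

For (a), it suffices to show that $pJ\prec M$, since then $H(M)\gtrsim H(pJ+qJ)=2h-\delta$. This is immediate in Case 2, so consider Case 1.

We first show that for every $\sigma\in(0,1)$ there is a signal $N$ with

$$J\prec_{\sigma-}J+rN,\qquad N\prec_{(1-\sigma)-}J. \tag{28}$$

For $\sigma\ge1/2$, take $N=U_{\sigma-1/2}$. For $\sigma<1/2$, take $N=[U|J_\sigma/r]$. By (2), $N\prec_{(1/2)-}J$ and $rN\prec_{(1/2-\sigma)-}X$. Lemma 4(c) gives $N\prec_{(1/2-\sigma)-}U$, and Lemma 3(c) gives the second relation in (28).

For the first relation, let $|t|\le K^{\sigma'}$ with $\sigma'<\sigma$. With one copy of each of $J',J,U,J_\sigma$,

$$L(tJ,J+rN)=H(tJ'+J+rU,\;rU+J_\sigma)-H(J+rU,\;rU+J_\sigma).$$

The first entropy is at most $H(tJ'+J+rU)+H(tJ'+J-J_\sigma)\approx H(X)+H(J_\sigma)$. The second is at least $H(X)+H(J_\sigma)$. This proves (28).

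Now suppose that $J\prec_{1+a}M$ with $0\le a<1$. Choose any $a'$ and $\sigma$ with

$$a<a'<\sigma<\min\{1,\,a+2-\lambda\},$$

and take $N$ as in (28). Since $(1-\sigma)+(1+a)>\lambda$, we have $pN\prec M$. Thus

$$qJ\prec_{a'}qJ+pN\prec M.$$

Division by $q$ with remainder gives $J\prec_{1+a'}M$. Starting from $a=0$, a fixed number of such steps gives $J\prec_\lambda M$. Hence $pJ\prec M$. ∎

## Appendix E: Proof of Lemma 7

For a signal $A$ and $\eta>0$, put

$$A\langle\eta,x\rangle=\sum_{i=0}^{\lfloor x\log_2K\rfloor}2^iA^{(\lceil K^\eta\rceil)}.$$

Its entropy is concave in the number of terms, by Lemma 1(d). Binary expansion and Lemma 1(c) give

$$L(tA,A\langle\eta,x\rangle)=O(hK^{-\eta}\ln K)\qquad(0\le t\le K^x). \tag{29}$$

Conversely, if $A\prec_xM$, then $A\langle\eta,x\rangle\prec M$ for all small enough $\eta$, by Lemma 1(a).

(a) Let $0<y<1/2+s$. Then $J\prec_yM$, so $H(M)\gtrsim H(J\langle\eta,y\rangle)$ for small $\eta$. We have $H(J\langle\eta,0\rangle)\ge h$. By (29) and Lemma 6(a), $H(J\langle\eta,1\rangle)\gtrsim2h$. Concavity gives $H(M)\ge(1+y-o(1))h$. Now let $y\uparrow1/2+s$.

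(b) Let $A=U_s$, $0<a<1/2-s$ and $f_\eta(x)=H(A\langle\eta,x\rangle)$. There is $\eta_0>0$ such that $A\langle\eta,a\rangle\prec J$ for $\eta\le\eta_0$. For such $\eta$, $f_\eta(a)\lesssim h$.

If $\eta<\eta'\le\eta_0$, then (29) and Lemma 1(a) give $A\langle\eta,a\rangle\prec_1A\langle\eta',a+1\rangle$. By Lemma 6(b), $f_{\eta'}(a+1)\gtrsim2f_\eta(a)$. Concavity now yields

$$\begin{aligned}H(U_s)\le f_{\eta'}(0)&\le(1+a)f_{\eta'}(a)-af_{\eta'}(a+1)+o(h)\\&\le(1-a)h+2a\,[f_{\eta'}(a)-f_\eta(a)]+o(h).\end{aligned}$$

The quantity $f_\eta(a)$ is nondecreasing in $\eta$ and lies in $[0,3h]$. Among $j+1$ fixed values in $(0,\eta_0]$, some consecutive pair therefore makes the bracket at most $3h/j$. Since $j$ and $a$ are arbitrary, $H(U_s)\le(\frac12+s+o(1))h$.

Finally, $J_s\prec X$ gives $H(X^{(k)})\lesssim H(X_s)\le H(U_s)+h$. ∎

## Appendix F: Proof of Lemma 8

The errors in Lemma 7 are $o(h)$, which may exceed $D$. We overcome this by taking a product over many scales.

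### A. The Scales

Let $v\ge2$ be an integer, fixed for the moment. Put

$$k_i=\lceil K^{0.1}\rceil v^{2i},\qquad F_i=X^{(k_i)},\qquad g_i=H(F_{i+1})-H(F_i).$$

Let $\ell$ be the largest integer with $k_{\ell+3}\le K^{0.11}$. Then $\ell D\sim0.005\,h/\ln v$. Since $X\prec_{0.05-}F_0$, Lemma 7 gives

$$\sum_{i=0}^{\ell+2}g_i\le0.005\,h+o(h). \tag{30}$$

By concavity, $L(F_i,F_i^{(k)})\le g_i/(k-1)$ for $2\le k\le v^2$. Apply Lemma 1(b) and (c), with the intermediate mask $F_i^{(|j|v)}$. For every integer $j$ this gives

$$L(jF_i,F_{i+1})\le\frac{|j|g_i}{v-1}+\frac{|j|vg_i}{v^2-1}\le\frac{4|j|g_i}v. \tag{31}$$

### B. A Lower Bound on the Effect of Dilation

For an integer $2\le t\le v$, let $w=\lceil0.15\ln K/\ln t\rceil$. Define

$$T_i=\sum_{a=0}^{w-\lfloor i/4\rfloor}t^aF_{\min\{i+4a,\,\ell+3\}}\qquad(0\le i\le\ell+3).$$

For $i<\ell$ we have $T_i=F_i+tT_{i+4}$. Expansion in base $t$ and Lemma 1(c) show that $X\prec_{0.1}T_i$ for all $i$.

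For $i\le3$, the last term of $T_i$ is $t^wF_{\ell+3}$, and $X\prec_{0.055-}F_{\ell+3}$. Hence $X\prec_{0.205-}T_i$. Lemma 7(a) gives $H(T_i)\ge(1.705-o(1))h$.

For $i\ge\ell$, the coefficients in $T_i$ satisfy $t^a=O(K^{0.15-\tau})$, where $\tau=0.005\ln t/(4\ln v)$. Let $k=\lceil K^{2s}\rceil$ with $0.205-\tau<s<1/2$. By Lemma 1(c) and (d), $L(t^aX,X^{(k)})=O(t^{2a}h/k)$. Each term of $T_i$ has at most $K^{0.11}$ summands $t^aX$, so $T_i\prec X^{(k)}$. Lemma 7(b) gives $H(T_i)\le(1.705-\tau+o(1))h$.

Telescoping,

$$\sum_{i<\ell}L(F_i,tT_{i+4})=\sum_{i=0}^3H(T_i)-\sum_{i=\ell}^{\ell+3}H(T_i)\ge\ell D\ln t-o(h). \tag{32}$$

From now on, let $v\to\infty$ with $K$. We do so slowly enough that $v\le\ln K$ and that the $o(h)$ terms in (30) and (32) are at most $h/v$ for all $t\le v$. Then $h/v=o(\ell D)$. A sum of $\ell$ terms that are uniformly $\approx0$ is also $o(\ell D)$.

### C. An Upper Bound on the Effect of Dilation

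Fix an integer $t$ with $|t|\ge2$. Let $j$ be the largest integer with $|t|^j\le v/\ln^2v$, and put $N=\sum_{0\le a<j}t^aF_i$. By (31), both $L(N,F_{i+1})$ and $L(F_i+tN,F_{i+1})$ are at most $8g_i/\ln^2v$. By Lemma 1(d),

$$jL(F_i,tN)\le H(F_i+tN)-H(F_i)\le(1+8/\ln^2v)\,g_i.$$

Lemma 1(b) gives

$$L(F_i,tF_{i+1})\le L(F_i,tN)+L(N,F_{i+1})\le(1+o(1))\,g_i\frac{\ln|t|}{\ln v}.$$

Hence, by (30),

$$\sum_{i<\ell}L(F_i,tF_{i+1})\le\ell D\ln|t|+o(\ell D). \tag{33}$$

### D. The Signals

For $0\le i<\ell$, write $u=k_{i+3}$, $z=\lfloor K/(mu)\rfloor$ and $V=U^{(u)}$, suppressing their dependence on $i$. Define

$$A_i=zuV+F_{i+1},\qquad B_i=uJ^{(z)}+F_{i+2},\qquad C_i=F_{i+3},\qquad S_i=F_i-F_i.$$

Let $A,B,C,S$ be the vectors with these independent components. Entropies and leakages add over $i$, and $S$ is symmetric.

*Admissibility.* By (30) and (31), $L(S,B)$ and $L(S,C)$ are $O(h/v)$. This is (3).

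For (4), fix $t\ge2$ and an integer combination $N=(N_i)$ of copies of $A,B,C,S$. Since $u\le K^{0.11}$ and $z\le K^{0.9}$, Lemma 3(b) gives

$$V\prec_{0.44}J\prec_{0.49}X\prec_{0.1}T_{i+4},\qquad J^{(z)}\prec_{0.04}X\prec_{0.1}T_{i+4}.$$

So all fixed integer multiples of $zuV$ and of $uJ^{(z)}$ are $\prec T_{i+4}$. The other terms of $N_i$ are controlled by (31), because $F_{i+4}$ is a summand of $T_{i+4}$. Thus $\sum_iL(N_i,T_{i+4})=o(\ell D)$. By Lemma 1(b) and (32),

$$L(S,tN)\ge\sum_iL(F_i,tN_i)\ge\sum_i\big[L(F_i,tT_{i+4})-L(N_i,T_{i+4})\big]\ge\ell D\ln t-o(\ell D). \tag{34}$$

*Proof of (16).* Lemma 1(a) and (c) give

$$L(zuV,uJ^{(z)})\le zL(V,J)\le zu\beta,\qquad L(uJ^{(z)},X^{(u)})\le uL(J^{(z)},X)\le zu\alpha.$$

The terms $F_{i+1}$ and $F_{i+2}$ add a total leakage of $O(h/v)$, by (31). Since $mzu\le K$, (16) follows.

*Proof of (17) in Case 1.* We have $J^{(u)}\prec X$ and $V\prec J$. Lemma 5 therefore gives

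$$H(C_i)\lesssim H(rV+J)\le H(V)+h\approx H(qV+J)\le H(qV+F_i).$$

Since $0\le q-mzu<mu$, we have $(q-mzu)V\prec F_i$. By Lemma 3(a),

$$H(qV+F_i)\lesssim H(mzuV+F_i)\le H(mA_i+F_i)\le H(A_i)+L(F_i,mF_{i+1}).$$

Sum over $i$ and apply (33).

*Proof of (17) in Case 2.* Let $m'=qm\operatorname{sgn}p$, so that $|p-m'zu|<qmu$. We have $qJ^{(u)}\prec F_i$ and $(p-m'zu)V\prec F_i$. As before,

$$H(C_i)+L(F_i,qC_i)=H(pV+qJ^{(u)}+F_i)\lesssim H(m'zuV+F_i)\le H(A_i)+L(F_i,m'F_{i+1}).$$

Sum over $i$. Apply (34) with $t=q$ on the left, where the bound is trivial if $q=1$. Apply (33) with $t=m'$ on the right. Since $\ln|m'|-\ln q=\ln m$, (17) follows. ∎
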